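# Exact Unlearning in Reinforcement Learning with Worst-Case Deletion Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact unlearning in online reinforcement learning (RL) is known to be cheap on average: a coupling usually succeeds, and when it fails the learner is retrained. This guarantee requires the deletion request to be independent of the learner's coins. We show that retraining can be eliminated. For any $\rho\in(0,1]$, we construct learners over $T$ episodes for which every deletion replays at most $\rho T$ retained episodes, changes at most $\rho T$ policies, and returns exactly the state that retraining would produce. This holds for every seed, every data set and every adaptively chosen sequence of requests.

In tabular MDPs with $S$ states, $A$ actions and horizon $H$, the regret is $\tilde O(\sqrt{H^3SAT}+H^4S^2A+H^6SA/\rho)$. A lower bound shows that the last term is optimal in $S$, $A$ and $\rho$. A polynomial-time variant has $(SA)^{3/2}$ in place of $SA$ in that term and uses memory polylogarithmic in $T$. We also obtain $\sqrt T$ regret, with an additive $1/\rho$ cost, for every realizable value class of bounded Bellman eluder dimension.

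## 1 Introduction

Machine unlearning asks a trained system to remove a user's data, together with everything the data caused, at a cost well below that of training again (Cao and Yang, 2015). In RL this is especially demanding. One episode affects the next policy, which affects the data collected next, so a single change can spread through the whole history.

Nguyen-Tang and Arora (2026) formulated exact unlearning for RL and solved it for tabular Markov decision processes (MDPs). Their learner is $\rho$-stable in total variation (TV) and has regret
$$\tilde O\big(H^2\sqrt{SAT}+H^3S^2A+H^{2.5}S^2A/\rho\big).$$
Their unlearner keeps the old history with probability $1-\tilde O(\rho)$ and otherwise retrains. They ask four questions. Can the last term be improved? Can function approximation be handled? Can the memory be sublinear in $T$? Can a mechanism other than TV stability do better?

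**Why worst-case guarantees?** A coupling can fail at the first episode, and then the whole history must be replayed. Moreover, both its cost and its correctness are averages over the learner's coins, taken for a request fixed in advance. Guarantees of this kind can break when requests depend on what the system did (Gupta et al., 2021). In RL such dependence is to be expected.

**Example 1.1.** A tutoring service tries an experimental lesson plan on some students. Those who dislike it leave and ask to be forgotten. The requests are then determined by the exploration decisions, and the service must still complete each one by a deadline.

One can get a worst-case guarantee by splitting the users among $1/\rho$ independent learners, as in the sharding of Bourtoule et al. (2021). This multiplies the regret by $\rho^{-1/2}$, so a budget of $\sqrt T$ replays gives regret $T^{3/4}$. We show that the price can be additive. Our results are as follows.

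1. We give a general transformation from batched learners to learners with worst-case deletion cost $\rho T$ (Theorem 3.4). It applies in particular to every purely differentially private learner with few batches (Corollary 3.5).
2. In tabular MDPs we obtain the minimax leading term and an additive cost linear in $SA$ (Theorem 4.1). A polynomial-time variant stores $\tilde O(H^3S^2A)$ numbers. It can be made deterministic, and hence not TV-stable at all (Corollary 4.2).
3. We obtain an additive cost under general function approximation, assuming realizability and bounded Bellman eluder dimension (Theorem 4.3).
4. We prove a regret lower bound of $\Omega(\min\{HT,H^2SA/\rho\})$ for worst-case unlearning (Theorem 4.4).

These results address all four questions, under a stronger deletion guarantee. Our lower-order terms have larger powers of $H$ than those of Nguyen-Tang and Arora, and we do not determine the optimal power.

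**Overview of Techniques.** Each decision of the learner carries a *margin*, which is a lower bound on the number of users who must change for the decision to change. Randomization makes margins large on most runs, but some runs are necessarily borderline. Our main idea is to let a learner run only for a time proportional to its smallest margin. A deletion moves the margin by at most one, so it moves the stopping time only slightly. By the time a decision can flip, no episode depends on it. We interleave logarithmically many copies of the learner, and the copies still running serve the users of those that have stopped.

The price of this construction grows with the number of sequential decisions. Optimistic algorithms with the usual doubling rule make about $SAH$ of them, which would give a cost quadratic in $SA$. We therefore design a tabular learner that makes only $\tilde O(H^3)$ vector-valued decisions. It runs an experts algorithm at each state against the uncertainty that remains *after* each batch.

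**Related Work.** The coupling approach is due to Ullah et al. (2021) and Ullah and Arora (2023). Ginart et al. (2019) use random quantization to make retraining unlikely. These methods bound expected cost. Gupta et al. (2021) obtain approximate guarantees for adaptive requests and observe that deterministic methods are unaffected by adaptivity. Our exactness requirement is a form of history independence; see Cohen et al. (2023), and Kaplan et al. (2026) for the related notion of retroactivity. We know of no earlier worst-case guarantee for online RL beyond sharding.

In private RL, Vietri et al. (2020) and Qiao and Wang (2023) obtain additive costs quadratic in $S$. He and Zhou (2026) obtain $T^{3/5}$ regret with general function approximation, under structural assumptions different from ours. Luu (2026) shows that hidden exploration invalidates some lower bounds for joint privacy. Our lower bound is proved directly and does not rely on them.

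Several of our ingredients are known. Margins are a form of the distance to instability (Dwork and Lei, 2009; Thakurta and Smith, 2013). Our selection rule is the exponential mechanism (McSherry and Talwar, 2007), analyzed like the random shifts of Miller et al. (2013). Shared-seed sampling and rounding after a rotation appear in work on replicability (Bun et al., 2023; Hopkins et al., 2024).

The tabular learner uses per-state experts (Even-Dar et al., 2009), policy optimization for coverage (Agarwal et al., 2020), the variance analysis of Azar et al. (2017), and bonuses inversely proportional to counts (Lee and Oh, 2025). Zhang et al. (2022) study few-batch RL without stability. The function approximation learner builds on OLIVE (Jiang et al., 2017) and its low-regret version (Dong et al., 2020), with a score resembling that of Fang et al. (2022).

## 2 Problem Setup and Preliminaries

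**Markov Decision Processes.** An MDP has horizon $H$, a fixed initial state $s_1$, and step-dependent transitions and rewards. Rewards lie in $[0,1]$ and are independent of the next state given $x=(h,s,a)$. We write $\bar r(x)$ for the mean reward and $\mathbb PF(x)$ for the mean of $F$ at the next state. Along a trajectory, $x_h=(h,s_h,a_h)$.

Policies may be randomized and may depend on the history within an episode. The value of $\pi$ is $V^\pi$, the optimal value functions are $V_h^*$ and $Q_h^*$, and $V^*=V_1^*(s_1)$.

**Interaction Protocol.** A *user* $z$ is a map from policies to trajectories. It includes any coins consumed by a randomized policy. In episode $t$ the learner chooses $\pi_t$ and observes $z_t(\pi_t)$. Deletion guarantees must hold for arbitrary users. For regret bounds, the users are i.i.d. and $z(\pi)$ is distributed as an episode of $\pi$ in the MDP. The regret is
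$$R(T)=\sum_{t=1}^T\big(V^*-V^{\pi_t}\big).$$

**Unlearning Requests.** The learner has a public, read-only seed $\omega$, independent of the users. On $Z=(z_1,\dots,z_T)$ it produces a stored state $\mathbf A_\omega(Z)$, from which $\pi_1,\dots,\pi_T$ can be recovered. A request replaces some $z_t$ by a dummy user $z'$, giving a sequence $Z'$.

As in Nguyen-Tang and Arora (2026), the unlearner may *replay* a retained user under a policy of its choice. This oracle is not counted as memory. Arithmetic is exact.

**Definition 2.1.** A learner $\mathbf A$ is *$\rho$-unlearnable* if there is an algorithm $\mathbf U$ such that, for every $\omega$, $Z$, $t$ and $z'$:

1. $\mathbf U_\omega(\mathbf A_\omega(Z),t,z_t,z')=\mathbf A_\omega(Z')$;
2. apart from $z_t$ and $z'$, $\mathbf U$ replays at most $\rho T$ users, once each;
3. the policy sequences on $Z$ and $Z'$ differ in at most $\rho T$ episodes.

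Averaging condition 1 over $\omega$ gives the distributional exactness of Nguyen-Tang and Arora. Since the conditions hold pointwise, they also hold along any sequence of requests, even one chosen with knowledge of $\omega$ and $Z$. Exactness then refers to retraining with the same seed. By condition 3, a complete external log of trajectories can also be repaired with $\rho T$ replays.

**Notation.** Throughout, $\rho\in(0,1]$ and $\delta\in(0,1)$, and
$$K=\lceil4\ln(2/\delta)\rceil,\quad n=\lfloor T/K\rfloor,\quad w=\lfloor\rho n\rfloor,\quad k=\lceil n/w\rceil,\quad \Lambda=\lceil\log_2n\rceil+1 .$$
We assume $\rho n\ge1$, which gives $1/\rho\le k\le3/\rho$. Otherwise a constant policy has regret at most $HK(1+1/\rho)$ and meets all our upper bounds. The notation $\tilde O$ hides polylogarithmic factors in $T$, $H$ and $1/\delta$, and in $S,A$ or $d$ as appropriate.

## 3 (Un)Learning for Batched Algorithms

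### 3.1 Decisions with Margins

**Definition 3.1.** A *batched learner* runs for $n$ episodes and alternates between batches and decisions.

- In a *batch*, it plays a list of policies fixed at the start of the batch. It stores the sum of one vector statistic per episode.
- A *decision* maps the sums of completed batches to an *outcome* and a nonnegative *margin*.

The next batch or decision, including its policies and statistics, is determined by the seed and the earlier outcomes. Every decision satisfies the following condition.

> **(M)** Fix the seed and the earlier outcomes, and replace one observed trajectory arbitrarily. If the margin was greater than $1$, the outcome is unchanged and the margin decreases by at most $1$.

The learner is *robust* if, on every user sequence, all its margins are at least $3k$ with probability at least $7/8$ over the seed.

We use two kinds of decisions. Each has a noise scale $\sigma$ and uses a fresh part of the seed. Sensitivity always refers to replacing one trajectory with the earlier outcomes held fixed.

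**Lemma 3.2 (Selection).** *Let $q(y)$, for $y$ in a finite set, be scores of sensitivity at most $\kappa$. There is a decision satisfying (M) that outputs $y$ with probability proportional to $\exp(q(y)/(2\kappa\sigma))$ and has $\Pr(\text{margin}<u)\le u/\sigma$ for all $u>0$.*

**Lemma 3.3 (Release).** *Let $v\in[0,n]^m$ have $\ell_1$-sensitivity at most $2$. There are decisions satisfying (M), with $\Pr(\text{margin}<u)\le u/\sigma$, whose outcome $\tilde v$ obeys $\|\tilde v-v\|_\infty\le\alpha$ with probability at least $1-\gamma$. One may take either*

*(a) $\alpha=1+4\sigma\ln((n+1)m/\gamma)$, with time and seed length exponential in $m$; or*

*(b) $\alpha=1+4\sigma\sqrt{m\ln(2m/\gamma)}$, with polynomial time and a seed of $O(m)$ numbers.*

A learner that makes at most $D$ such decisions, with
$$\sigma=24Dk, \tag{1}$$
is robust by a union bound.

### 3.2 Unlearning by Moving a Stopping Time

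Let $\mathbf B$ be a batched learner. Write $\mu_t$ for the smallest margin among its decisions before episode $t$, with $\mu_t=\infty$ if there are none. The sequence $\mu_t$ is nonincreasing.

**Algorithm 1 (Learn).** Group the users into $n$ rounds of $K$ users. The $i$-th user of each round belongs to *lane* $i$. Each lane has its own copy of $\mathbf B$ with an independent seed. In round $t$:

1. Call a lane *active* if its copy has $\mu_t\ge k+t/w$.
2. Each active lane plays the policy of its own copy and gives the trajectory to that copy.
3. If at least $K/2$ lanes are active, the $j$-th inactive lane plays the policy of the $j$-th active lane. Otherwise the inactive lanes play a fixed default policy. Their trajectories are discarded.

The last $T-Kn$ users receive the default policy and are ignored. Each lane is active in an initial segment $1,\dots,\tau$ of the rounds. It stores only $\tau$ and the batch sums of those $\tau$ episodes.

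**Algorithm 2 (Unlearn).** Suppose the user to be deleted is in round $t$ of a lane with stopping time $\tau$.

1. If $t>\tau$, do nothing.
2. Otherwise, replace the contribution of the old user to its batch sum by that of $z'$ under the same policy. Recompute the lane's decisions and margins.
3. If the lane now stops at some $\tau'<\tau$, replay its episodes $\tau'+1,\dots,\tau$, subtract their contributions, and drop any emptied batches.
4. Otherwise, resume its copy of $\mathbf B$ from episode $\tau+1$ for as long as the lane is active.

**Theorem 3.4.** *Let $\mathbf B$ be any batched learner.*

1. *Algorithm 1 is $\rho$-unlearnable, with Algorithm 2 as its unlearner.*
2. *Suppose $\mathbf B$ is robust. Fix $Z$, and let $R_i$ be the regret of copy $i$ if it is run on all $n$ users of lane $i$. With probability at least $1-\delta/2$ over the seed, Algorithm 1 satisfies*
$$R(T)\le2\sum_{i=1}^KR_i+HK$$
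*simultaneously on $Z$ and on every sequence that differs from $Z$ in at most $1/\rho$ users.*

**Proof Sketch.** One replacement changes $\mu_t$ by at most one, and the threshold $k+t/w$ rises by one every $w$ rounds. Hence $\tau$ moves by at most $w$. While a lane is active its margins exceed $k$, so $k$ replacements cannot alter its policies. The full proof is in Appendix B.

Part 2 says that the regret bound itself survives $1/\rho$ adversarial deletions. The theorem also turns differential privacy into exact unlearning. Call the list of policies in a batch its *plan*.

**Corollary 3.5.** *Suppose an $n$-episode learner uses at most $D$ batches, chooses plans from a finite set, and has regret at most $R_0$ with probability $1-\delta/(2K)$. Suppose its sequence of plans is $\epsilon$-differentially private with respect to replacing one user, where $\epsilon\le\rho/(288D)$. Then some $\rho$-unlearnable learner has $R(T)\le2KR_0+HK$ with probability $1-\delta$.*

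## 4 Reinforcement (Un)Learning

It remains to design robust batched learners with low regret. In this section $\delta'=\delta/(2K)$.

### 4.1 Tabular MDPs

Put $N=SAH$ and
$$\eta=\frac1{12\Lambda},\qquad J=\Big\lceil\frac{H^2\ln(2A)}{\eta^2}\Big\rceil,\qquad D=\Lambda H(3J+2),\qquad L=\ln\frac{10NSn}{\delta'} .$$
Take $\sigma$ from (1). Let $\alpha$ be the accuracy in Lemma 3.3 with $m=SA$ and $\gamma=\delta'/(2D)$. Define
$$\lambda=\sqrt{\frac{2Ln}{H^2N}}+\frac{32}\eta\Big(\alpha+\frac{HSL}\eta\Big),\qquad 
\theta_\ell=\frac{\eta\,e^{8\eta(\ell-1)}}{64H^2},\qquad 
b_\ell=\Big\lceil\frac{2^{\ell+4}\lambda N\ln(1+n)}J\Big\rceil .$$

**Estimates.** Each batch stores its transition counts and reward sums. For a step $h$ and a function $F(r,s')\in[0,1]$ that is affine in $r$, let $v(s,a)$ be the sum of $F$ over all past visits to $(h,s,a)$. This vector has $\ell_1$-sensitivity at most $2$, so Lemma 3.3 can release it.

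The choice $F\equiv1$ gives noisy visit counts $\tilde\nu(x)$. For any other $F$ we set
$$\hat{\mathbb E}_x[F]=\frac{\tilde v(x)}{\max\{\tilde\nu(x),1\}}.$$
The learner accesses its data only through these releases.

**Sweeps.** The learner maintains an uncertainty $\beta(x)\in(0,1]$, a cost $c(x)\in[0,H]$, a policy $\pi^0$ of zero cost, and a price $\theta'$. A sweep estimates how much uncertainty a Markov policy $p$ can collect, net of cost, if it may quit at any time.

Given a cap $C(x)\in[0,1]$, the procedure $\mathrm{Sweep}(p,C)$ sets $U_{H+1}=0$ and computes, for $h=H,\dots,1$,
$$\hat{\mathcal B}U(x)=\beta(x)+(1-\beta(x))\Big(1+\frac\eta{2H}\Big)\Big(\hat{\mathbb E}_x[U_{h+1}(s')]+\frac\eta4\beta(x)\Big)-\theta'c(x),$$
$$W(x)=\mathrm{clip}_{[0,C(x)]}\,\hat{\mathcal B}U(x),\qquad U_h(s)=\sum_ap_h(a|s)\,W(h,s,a).$$
It returns $(W,U)$. In $\mathrm{Sweep}(\text{greedy},C)$, the distribution $p_h(\cdot|s)$ is a point mass on a maximizer of $W(h,s,\cdot)$.

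The associated policy $\pi[p,W]$ draws $a\sim p_h(\cdot|s)$ and plays it if $W(h,s,a)>0$. Otherwise it *quits*, and follows $\pi^0$ from the current step to the end of the episode.

**Algorithm 3.** Start with $\beta\equiv1$ and $\tilde\nu\equiv0$. For epochs $\ell=1,2,\dots$, until $n$ episodes have been played:

1. Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, compute
$$\hat Q(x)=\mathrm{clip}_{[0,H-h+1]}\Big(H\,\hat{\mathbb E}_x\big[(r+\hat V_{h+1}(s'))/H\big]\Big),\qquad\hat V_h(s)=\max_a\hat Q(h,s,a).$$
Let $\pi^0$ be greedy for $\hat Q$. Set $c(x)=\hat V_h(s)-\hat Q(x)$ and $\theta'=e^{6\eta}\theta_\ell$.
2. Compute $(\bar W,\bar U)=\mathrm{Sweep}(\text{greedy},1)$. Let $p^1$ be uniform.
3. For $j=1,\dots,J$:
   - Compute $(W^j,U^j)=\mathrm{Sweep}(p^j,\bar W)$.
   - Play $\pi^j=\pi[p^j,W^j]$ for $b_\ell$ episodes.
   - Release new counts, and set $\beta\leftarrow\min\{\beta,\ \lambda/\max\{\tilde\nu,1\}\}$.
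   - Compute $(\check W^j,\check U^j)=\mathrm{Sweep}(p^j,W^j)$.
   - Set $p_h^{j+1}(a|s)\propto p_h^j(a|s)\exp\big(\sqrt{8\ln A/J}\;\check W^j(h,s,a)/\bar U_h(s)\big)$, with $0/0=0$.

**Theorem 4.1.** *Algorithm 1 with base learner Algorithm 3 is $\rho$-unlearnable and stores $\tilde O(H^3S^2A)$ numbers. With probability at least $1-\delta$, the following bounds hold both for the original run and after any $1/\rho$ deletions.*

*(a) With release (a) of Lemma 3.3,*
$$R(T)=\tilde O\Big(\sqrt{H^3SAT}+H^4S^2A+\frac{H^6SA}\rho\Big).$$

*(b) With release (b), the same bound holds with last term $H^6(SA)^{3/2}/\rho$. The seed then also fits within the storage bound, and every deletion takes time $O(\rho TH)+\mathrm{poly}(S,A,H,\log(T/\delta))$.*

Version (a) economizes on replays, but its computation and seed length are exponential in $SA$. It attains the minimax leading term with $\rho T=\sqrt{H^9SAT}$ replays per deletion, whenever this is at most $T$.

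The seed of version (b) can be fixed once and for all.

**Corollary 4.2.** *For all $S,A,H,T$ and $\rho$, there is a deterministic $\rho$-unlearnable learner with memory $\mathrm{poly}(S,A,H,\log T)$ whose expected regret on every MDP with binary rewards is at most $\mathrm{poly}(S,A,H,\log T)\,(\sqrt T+1/\rho)$.*

A nonconstant deterministic learner has TV distance $1$ on some pair of neighboring sequences. Efficient exact unlearning with $\sqrt T$ regret therefore does not require TV stability.

### 4.2 General Function Approximation

The state space is now arbitrary. Let $\mathcal F$ be a finite class of tuples $f=(f_1,\dots,f_H)$, where $f_h(s,a)\in[0,H-h+1]$ and $f_{H+1}=0$. We assume that some $f^*\in\mathcal F$ is within $1/T$ of $Q^*$ in sup norm. Thus $\mathcal F$ may be a cover of an infinite realizable class.

Let $\pi_f$ be greedy for $f$, and let $v_f=\max_af_1(s_1,a)$. Define
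$$\phi_h(g)=\frac{g_h(s_h,a_h)-r_h-\max_ag_{h+1}(s_{h+1},a)}H\in[-1,1],\qquad\mathcal E_h(f,g)=\mathbb E_{\pi_f}\,\phi_h(g).$$
Let $d\ge1$ be a known bound on the length of every sequence of pairs $(f^j,g^j)\in\mathcal F^2$ such that, for some $h$ and some $\varepsilon\ge1/T$,
$$\sum_{i<j}\mathcal E_h(f^i,g^j)^2\le\varepsilon^2<\mathcal E_h(f^j,g^j)^2\quad\text{for all }j. \tag{2}$$
This is the $Q$-type Bellman eluder dimension with respect to roll-in distributions (Jin et al., 2021). Up to a logarithmic factor it is at most the $Q$-type Bellman rank, so it covers linear MDPs. We do not assume Bellman completeness.

Put $P=dH\Lambda+1$ and $D=P(\Lambda+1)$, and take $\sigma$ from (1). Set
$$L=P+\ln\frac{2|\mathcal F|H\Lambda}{\delta'},\qquad\psi_0=4\sigma\ln\frac{4|\mathcal F|D}{\delta'},\qquad\psi(b)=2\sqrt{bL}+\psi_0 .$$
Batch $i$ stores the sums $u_{i,h}(g)$ of $\phi_h(g)$ for all $h$ and $g$. From the completed batches, define
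$$\mathrm{err}(g)=\max_{h,b}\frac1{\psi(b)}\Big(\sum_{i\text{ of length }b}u_{i,h}(g)^2\Big)^{1/2},$$
$$q(f)=\max\Big\{\mathrm{err}(f),\ 6-\min_{g:\,v_g>v_f}\mathrm{err}(g)\Big\},$$
where an empty minimum is $+\infty$.

**Algorithm 4.** All selections use Lemma 3.2 with $\kappa=2/\psi_0$. Repeat the following phase until $n$ episodes have been played.

1. Select $f\in\mathcal F$ with scores $-q$.
2. For $b=1,2,4,\dots$, play $\pi_f$ for a batch $i$ of length $b$. Then select between *stop*, with score $\max_h|u_{i,h}(f)|/\psi(b)$, and *continue*, with score $8$. The phase ends on *stop*.

If $P$ phases have ended, play a default policy in all remaining episodes.

**Theorem 4.3.** *Algorithm 1 with base learner Algorithm 4 is $\rho$-unlearnable and stores $\tilde O(dH^2|\mathcal F|)$ numbers. With probability at least $1-\delta$, both for the original run and after any $1/\rho$ deletions,*
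$$R(T)=\tilde O\Big(H^2\sqrt{dT(\ln|\mathcal F|+dH)}+\frac{H^{7/2}d^2\ln(2|\mathcal F|)}\rho\Big).$$

Like OLIVE, this algorithm enumerates $\mathcal F$.

### 4.3 Minimax Lower Bounds

**Theorem 4.4.** *Let $S\ge5$, $A\ge2$ and $H\ge4\log_2S$. For every $\rho$-unlearnable learner there is an MDP on which*
$$\mathbb E\,R(T)=\Omega\big(\min\{HT,\ H^2SA/\rho\}\big).$$

The unconstrained lower bound $\Omega(\sqrt{H^3SAT})$ of Domingues et al. (2021) also applies in its range of parameters. Apart from its burn-in term, Theorem 4.1(a) is therefore optimal in $S$, $A$, $T$ and $\rho$ up to logarithms. In particular, $\sqrt T$ regret forces some deletion to change $\Omega(\sqrt T)$ policies.

The proof uses only condition 3 of Definition 2.1. It bounds how much of the history must be rewritten. It does not bound replays alone for a learner that is allowed to change many policies without replaying them.

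## 5 Conclusion and Discussion

Exact unlearning in RL does not need occasional retraining, oblivious requests, memory linear in $T$, or a tabular model. Tying the lifetime of a learner to its margins gives a deletion cost that holds on every run, at an additive price in regret.

Three gaps remain. First, the tabular upper and lower bounds differ by $H^4$ in the $1/\rho$ term. Second, our polynomial-time release loses a factor $\sqrt{SA}$ in that term. Third, we do not know whether the factor $d^2$ in Theorem 4.3 is necessary.

## References

- Agarwal, Henaff, Kakade, Sun (2020). PC-PG: Policy cover directed exploration for provable policy gradient learning. NeurIPS.
- Azar, Osband, Munos (2017). Minimax regret bounds for reinforcement learning. ICML.
- Bourtoule et al. (2021). Machine unlearning. IEEE S&P.
- Bun et al. (2023). Stability is stable. STOC.
- Cao, Yang (2015). Towards making systems forget with machine unlearning. IEEE S&P.
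- Cesa-Bianchi, Lugosi (2006). *Prediction, Learning, and Games.* Cambridge University Press.
- Cohen, Smith, Swanberg, Vasudevan (2023). Control, confidentiality, and the right to be forgotten. CCS.
- Dann, Lattimore, Brunskill (2017). Unifying PAC and regret. NeurIPS.
- Domingues, Ménard, Kaufmann, Valko (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT.
- Dong, Peng, Wang, Zhou (2020). Root-n-regret for learning in Markov decision processes with function approximation and low Bellman rank. COLT.
- Dwork, Lei (2009). Differential privacy and robust statistics. STOC.
- Even-Dar, Kakade, Mansour (2009). Online Markov decision processes. Mathematics of Operations Research.
- Fang, Dong, Yi (2022). Shifted inverse. CCS.
- Ginart, Guan, Valiant, Zou (2019). Making AI forget you. NeurIPS.
- Gupta et al. (2021). Adaptive machine unlearning. NeurIPS.
- He, Zhou (2026). Towards differentially private reinforcement learning with general function approximation. arXiv:2605.07049.
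- Hopkins, Impagliazzo, Kane, Liu, Ye (2024). Replicability in high dimensional statistics. FOCS.
- Jiang et al. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. ICML.
- Jin, Liu, Miryoosefi (2021). Bellman eluder dimension. NeurIPS.
- Kaplan, Kohen, Mansour, Nissim, Stemmer (2026). Machine unlearning as private retroactive algorithms. arXiv:2609.05329.
- Lee, Oh (2025). Minimax optimal reinforcement learning with quasi-optimism. ICLR.
- Luu (2026). The price of joint differential privacy in bandits. arXiv:2612.44592.
- McSherry, Talwar (2007). Mechanism design via differential privacy. FOCS.
- Miller, Peng, Xu (2013). Parallel graph decompositions using random shifts. SPAA.
- Nguyen-Tang, Arora (2026). Exact unlearning in reinforcement learning. ICML; arXiv:2606.04182.
- Qiao, Wang (2023). Near-optimal differentially private reinforcement learning. AISTATS.
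- Russo, Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. NeurIPS.
- Thakurta, Smith (2013). Differentially private feature selection via stability arguments, and the robustness of the Lasso. COLT.
- Ullah, Arora (2023). From adaptive query release to machine unlearning. ICML.
- Ullah, Mai, Rao, Rossi, Arora (2021). Machine unlearning via algorithmic stability. COLT.
- Vietri, Balle, Krishnamurthy, Wu (2020). Private reinforcement learning with PAC and regret guarantees. ICML.
- Zhang, Jiang, Zhou, Ji (2022). Near-optimal regret bounds for multi-batch reinforcement learning. NeurIPS.

## A Technical Lemmas

**Proof of Lemma 3.2.** Let $G_y$ be independent standard Gumbel variables. Output the maximizer of $q(y)/(2\kappa)+\sigma G_y$, with ties broken in a fixed order. The margin is its lead over the runner-up, or $\infty$ if there is none. One replacement moves each objective by at most $1/2$, which gives (M).

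Put $a_y=\exp(q(y)/(2\kappa\sigma))$. By the Gumbel-max identity, $y$ wins with probability $a_y/\sum_{y'}a_{y'}$. Lower the objective of $y$ by $u$ and apply the same identity. This shows that $y$ wins by at least $u$ with probability
$$\frac{a_ye^{-u/\sigma}}{a_ye^{-u/\sigma}+\sum_{y'\ne y}a_{y'}}\ge e^{-u/\sigma}\frac{a_y}{\sum_{y'}a_{y'}} .$$
Summing over $y$ gives $\Pr(\text{margin}\ge u)\ge e^{-u/\sigma}\ge1-u/\sigma$. ∎

**Proof of Lemma 3.3.** (a) Apply Lemma 3.2 on $\{0,\dots,n\}^m$ with $q(y)=-\|y-v\|_1$ and $\kappa=2$. The coordinates of the outcome are independent, with masses proportional to $\exp(-|y_i-v_i|/(4\sigma))$. Some candidate is within $1$ of $v_i$, so $\Pr(|y_i-v_i|>1+4\sigma t)\le(n+1)e^{-t}$. Take a union bound over $i$.

(b) Pad $v$ with zeros to a length $m'\le2m$ that is a power of two. Let $\mathsf H$ be a $\pm1$ Hadamard matrix of that order. Each coordinate of $y=\mathsf Hv/2$ has sensitivity at most $1$.

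Round each coordinate to the nearest point of its own uniformly shifted grid of spacing $2m'\sigma$. Call the result $\tilde y$, and output $\tilde v=(2/m')\mathsf H^\top\tilde y$. The margin is the smallest distance from a coordinate of $y$ to a midpoint of its grid. Then (M) holds, and
$$\Pr(\text{margin}<u)\le m'\cdot\frac{2u}{2m'\sigma}=\frac u\sigma .$$
The rounding errors are independent and uniform on $[-m'\sigma,m'\sigma]$. So each coordinate of $\tilde v-v$ is a sum of $m'$ independent centered variables in $[-2\sigma,2\sigma]$. By Hoeffding's inequality, its absolute value exceeds $t$ with probability at most $2\exp(-t^2/(16m\sigma^2))$. A union bound over the $m$ original coordinates finishes the proof. ∎

**Lemma A.1.** *Fix the seed of a batched learner. Suppose $Z$ and $Z'$ differ in at most $j$ users and $\mu_t(Z)>j$. Then the two runs have the same outcomes before episode $t$, and hence the same batch schedule and policies through episode $t$. Moreover $\mu_t(Z')\ge\mu_t(Z)-j$.*

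*Proof.* For $j=1$, induct over the decisions before episode $t$. If all earlier outcomes agree, then all earlier policies agree, so at most one observed trajectory differs. By (M), the next outcome agrees and its margin drops by at most $1$. For general $j$, replace the users one at a time. ∎

## B Unlearning Guarantees

### B.1 Proof of Part 1 of Theorem 3.4

Only the copy of $\mathbf B$ in the lane of the replaced user sees different data. Let $\tau$ and $\tau'$ be its stopping times on $Z$ and $Z'$.

If $\tau>w$, then $\mu_\tau(Z)\ge k+\tau/w>1$. Lemma A.1 and monotonicity give
$$\mu_{\tau-w}(Z')\ge\mu_\tau(Z')\ge\mu_\tau(Z)-1\ge k+\frac{\tau-w}w .$$
Hence $\tau'\ge\tau-w$, which is also trivially true when $\tau\le w$. By symmetry,
$$|\tau-\tau'|\le w. \tag{3}$$
Lemma A.1 also shows that the two runs of this copy have the same batch schedule and policies through episode $\max\{\tau,\tau'\}$.

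*Condition 3.* Consider a round outside $(\min\{\tau,\tau'\},\max\{\tau,\tau'\}]$. The active lanes and their policies are the same on $Z$ and $Z'$, so all $K$ policies of the round are the same. By (3), at most $Kw\le\rho T$ policies change.

*Conditions 1 and 2.* Let $t$ be the round of the replaced user. The margins $\mu_1,\dots,\mu_{\tau+1}$ depend only on the first $\tau$ users of the lane. So if $t>\tau$, the stored state is already correct.

If $t\le\tau$, the policies and the batch schedule through episode $\tau$ are unchanged. After step 2 of Algorithm 2, the stored sums are therefore those of $\mathbf B$ on the first $\tau$ users of this lane in $Z'$. They determine whether $\tau'<\tau$ and, if so, the value of $\tau'$. Step 3 or step 4 then produces exactly the sums of the first $\tau'$ episodes, using at most $|\tau-\tau'|\le w$ replays. ∎

The same proof covers a request that arrives during learning, when the lane has seen only $n'<n$ users. The lane then stores its first $\min\{\tau,n'\}$ episodes, and this number also changes by at most $w$.

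### B.2 Proof of Part 2 of Theorem 3.4

Call a lane *good* if its copy, run to completion on $Z$, has $\mu_n\ge3k$. Given $Z$, the lanes are good independently, each with probability at least $7/8$. By Hoeffding's inequality, at least $K/2$ lanes are good except with probability $e^{-2K(3/8)^2}\le\delta/2$. Assume this event.

Let $Z'$ differ from $Z$ in at most $k$ users, and recall that $k\ge1/\rho$. By Lemma A.1, a good lane has $\mu_n(Z')\ge2k\ge k+n/w$, so it is always active on $Z'$. Thus in every round, each user receives the policy of an active lane, and each active lane serves at most two users.

Any lane active in round $t$ on $Z'$ has $\mu_t(Z')>k$. By Lemma A.1 with $Z$ and $Z'$ exchanged, its policy is the one that its copy would play in episode $t$ on $Z$. Summing over rounds gives regret at most $2\sum_iR_i$. The leftover users add at most $HK$. ∎

### B.3 Proof of Corollary 3.5

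Let $q(y)$ be the logarithm of the conditional probability that the next plan is $y$, given the earlier plans. It depends on the users only through the trajectories observed under those plans. By pure privacy, the plans of probability zero do not depend on the data, and we discard them.

The conditional probability is a ratio of two probabilities, each of which changes by a factor of at most $e^\epsilon$ under one replacement. So $q$ has sensitivity $\kappa=2\epsilon$.

Choose each plan by Lemma 3.2 with $\sigma=1/(4\epsilon)$, and store each trajectory in its own coordinates of the batch sum. The plans have the same law as in the original learner. Since $\sigma\ge72D/\rho\ge24Dk$, the new learner is robust. Apply Theorem 3.4 and a union bound over the lanes. ∎

## C Regret Bounds

### C.1 Proof of Theorem 4.1

Epoch $\ell$ has $Jb_\ell\ge2^\ell\lambda N$ episodes. So on every input there are at most $\Lambda$ epochs and at most $D$ releases. All policies are functions of released values. Hence Algorithm 3 is a robust batched learner.

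It has $\tilde O(H^2)$ batches, each storing $O(HS^2A)$ numbers. With release (b), its seed has $O(DSA)$ numbers and all its decisions can be recomputed in polynomial time. Together with Theorem 3.4, this proves the claims about deletion, memory and time.

We will show that, with probability at least $1-\delta'$, Algorithm 3 has regret
$$\tilde O(H^2N\lambda)=\tilde O\big(\sqrt{H^3SAn}+H^4S^2A+H^3SA\,\alpha\big). \tag{4}$$
Since $D=\tilde O(H^3)$, we have $\alpha=\tilde O(H^3/\rho)$ in version (a) and $\alpha=\tilde O(H^3\sqrt{SA}/\rho)$ in version (b). Theorem 3.4 and a union bound over the lanes then give the theorem.

We may assume $\lambda N\le n$, since otherwise (4) is trivial. Every epoch $\ell$ that begins then satisfies
$$2^{\ell-1}\lambda N\le n,\qquad\theta_1\le\theta_\ell\le\theta'\le e^{8\eta\Lambda}\theta_1\le\frac\eta{32H^2}. \tag{5}$$

**Notation.** Let $\mathrm{gap}(x)=V_h^*(s)-Q_h^*(s,a)$, and let $\mathrm{var}(x)$ be the variance of $r+V^*_{h+1}(s')$ at $x$. For a policy $\pi$, define
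$$\mathrm{gap}(\pi)=\mathbb E_\pi\sum_h\mathrm{gap}(x_h)=V^*-V^\pi,\qquad c(\pi)=\mathbb E_\pi\sum_hc(x_h),$$
$$u_\beta(\pi)=\mathbb E_\pi\Big[1-\prod_h(1-\beta(x_h))\Big].$$
Let $d^\pi(x)$ be the probability that $\pi$ visits $x$. Let $\nu(x)$ be the current number of visits to $x$, and let $\bar\nu(x)$ be the sum of $d^{\pi_t}(x)$ over past episodes. Finally, put
$$\mathcal B_\beta U(x)=\beta(x)+(1-\beta(x))\,\mathbb PU_{h+1}(x)-\theta'c(x),$$
$$\xi(x)=\hat Q(x)-\bar r(x)-\mathbb P\hat V_{h+1}(x),\qquad\Gamma_h=\hat V_h-V_h^* .$$

**Lemma C.1 (Estimation).** *With probability at least $1-\delta'$, the following hold for all $x$. After every count update,*
$$\beta\le\frac{4\lambda}{1+\bar\nu}. \tag{6}$$
*In every sweep,*
$$\mathcal B_\beta U\le\hat{\mathcal B}U\le(1+\eta)\beta+(1-\beta)\Big(1+\frac\eta H\Big)\mathbb PU_{h+1}-\theta'c. \tag{7}$$
*In step 1 of every epoch,*
$$|\xi|\le\min\{H,H^2\beta\}+\frac{2L\,\mathrm{var}}{\lambda H^2}+\frac\eta{4H}\,\mathbb P|\Gamma_{h+1}|. \tag{8}$$

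*Proof.* All releases are $\alpha$-accurate except with probability $\delta'/2$. The outcomes of successive visits to $x$ are i.i.d. So, except with probability $5NSne^{-L}=\delta'/2$, the following hold for all $x$ at all times:

- $|\hat{\mathbb P}(s')-\mathbb P(s')|\le\sqrt{2\mathbb P(s')L/\nu}+L/\nu$ for all $s'$, where $\hat{\mathbb P}$ is the empirical transition law at $x$;
- the empirical mean of $r+V_{h+1}^*(s')$ has error at most $\sqrt{2L\,\mathrm{var}/\nu}+HL/\nu$;
- $\nu\ge\bar\nu/2-L$.

The first two are Bernstein's inequality. The third is Lemma F.4 of Dann et al. (2017): a sum of adapted indicators ever falls more than $L$ below half the sum of their conditional means with probability at most $e^{-L}$.

By the first item and the AM–GM inequality, every function $F$ on states satisfies
$$|(\hat{\mathbb P}-\mathbb P)F|\le\frac\eta{4H}\mathbb P|F|+\frac{3HSL}{\eta\nu}\|F\|_\infty . \tag{9}$$

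For (6), use $\min\{1,\lambda/y\}\le2\lambda/(\lambda+y)$ with $y=\max\{\tilde\nu,1\}\ge\bar\nu/2-L-\alpha$, together with $\lambda\ge L+\alpha+1/2$.

If $\beta(x)=1$, then (7) is immediate, and (8) follows from $|\xi|\le H$. So suppose $\beta(x)<1$. Then $\beta=\lambda/\tilde\nu'$ for some released count $\tilde\nu'>\lambda\ge4\alpha$. Hence $\nu\ge\tilde\nu'-\alpha\ge\tilde\nu'/2$, which gives
$$1/\nu\le2\beta/\lambda .$$
Also $\nu\ge2\alpha$, so the current noisy count is at least $\nu/2\ge1$. Therefore $\hat{\mathbb E}_x[F]$ is within $4\alpha/\nu$ of the empirical mean of $F$.

For $U_{h+1}$ with values in $[0,1]$, (9) now gives
$$\big|\hat{\mathbb E}_x[U_{h+1}]-\mathbb PU_{h+1}\big|\le\frac\eta{4H}\mathbb PU_{h+1}+\frac{2\beta}\lambda\Big(4\alpha+\frac{3HSL}\eta\Big)\le\frac\eta{4H}\mathbb PU_{h+1}+\frac\eta4\beta .$$
Substituting this into the definition of $\hat{\mathcal B}$ proves (7).

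For (8), clipping can only reduce the error. Write $\hat V_{h+1}=V_{h+1}^*+\Gamma_{h+1}$ and apply (9) to $\Gamma_{h+1}$:
$$|\xi|\le2\sqrt{\frac{L\beta\,\mathrm{var}}\lambda}+\frac{2H\beta}\lambda\Big(4\alpha+L+\frac{3HSL}\eta\Big)+\frac\eta{4H}\mathbb P|\Gamma_{h+1}| .$$
The first term is at most $H^2\beta/2+2L\,\mathrm{var}/(\lambda H^2)$, and the second is at most $H\beta/2$. Combining this with $|\xi|\le H$ proves (8). ∎

Assume this event from now on. Put $\Delta_\ell=2^{1-\ell}/\theta_1$. We prove by induction that, at the start of epoch $\ell$,
$$u_\beta(\pi)\le\theta_\ell\big(\mathrm{gap}(\pi)+\Delta_\ell\big)\quad\text{for every policy }\pi. \tag{10}$$
In words, a policy can meet much uncertainty only if it is far from optimal. For $\ell=1$ the right side is at least $1$, so (10) holds.

Fix an epoch at whose start (10) holds. Write $\Delta=\Delta_\ell$ and $y(\pi)=\mathrm{gap}(\pi)+\Delta$. Since $\beta$ only decreases, (10) holds throughout the epoch.

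**Lemma C.2 (Costs approximate gaps).** *For every policy $\pi$, $|c(\pi)-\mathrm{gap}(\pi)|\le\eta\,y(\pi)$.*

*Proof.* We first sum the first two terms of (8) along $\pi$. On every trajectory,
$$\sum_h\min\{H,H^2\beta(x_h)\}\le H^2\min\Big\{1,\sum_h\beta(x_h)\Big\}\le2H^2\Big(1-\prod_h(1-\beta(x_h))\Big).$$
By (5) and (10), the expectation of this is at most $\eta\,y(\pi)/16$.

Next, $0\le\mathbb PV_{h+1}^*(x_h)\le V_h^*(s_h)\le H$. Shifting the index in the sum of second moments gives
$$\begin{aligned}\mathbb E_\pi\sum_h\mathrm{var}(x_h)&\le H+\mathbb E_\pi\sum_h\big[V_h^*(s_h)^2-(\mathbb PV_{h+1}^*(x_h))^2\big]\\&\le H+2H\,\mathbb E_\pi\sum_h\big[V_h^*(s_h)-\mathbb PV_{h+1}^*(x_h)\big]\le3H^2 .\end{aligned}$$
So the second term of (8) contributes at most $6L/\lambda$. By the choice of $\lambda$ and (5),
$$\frac{6L}\lambda\le\frac{3H^2\lambda N}n\le3H^2\,2^{1-\ell}\le\frac{\eta\Delta}{16}.$$

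Telescoping shows that, for any policy followed from step $h$,
$$\Gamma_h(s)=\mathbb E\Big[\sum_{i\ge h}(\xi+c-\mathrm{gap})(x_i)\ \Big|\ s_h=s\Big]. \tag{11}$$
We prove by backward induction on $h$ that, for every $\pi$,
$$\mathbb E_\pi\sum_{i\ge h}|\xi(x_i)|\le\frac\eta4\,y(\pi)\qquad\text{and}\qquad\mathbb E_\pi|\Gamma_h(s_h)|\le\frac\eta4\,y(\pi). \tag{12}$$
Both are trivial for $h=H+1$. Suppose they hold at all later steps. By (8) and the bounds above, the first sum is at most $(\eta/16+\eta/16+\eta^2/16)\,y(\pi)$, as required.

For the second inequality, let $\pi'$ follow $\pi$ before step $h$. From step $h$ on, let it follow $\pi^0$ if $\Gamma_h(s_h)\ge0$ and an optimal policy otherwise. Put $G=\mathbb E_{\pi'}\sum_{i\ge h}\mathrm{gap}(x_i)$, so that $y(\pi')\le y(\pi)+G$. We have $c=0$ along $\pi^0$, while $\mathrm{gap}=0$ and $c\ge0$ along an optimal policy. Hence (11) gives
$$\mathbb E_\pi|\Gamma_h(s_h)|\le\mathbb E_{\pi'}\sum_{i\ge h}|\xi(x_i)|-G\le\frac\eta4\big(y(\pi)+G\big)-G\le\frac\eta4\,y(\pi).$$
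This proves (12). The lemma follows from (11) and (12) at $h=1$. ∎

Since $\theta'=e^{6\eta}\theta_\ell$ and $e^{-3\eta}\le1-2\eta$, the invariant (10) and Lemma C.2 imply
$$e^{3\eta}u_\beta(\pi)-\theta'c(\pi)\le\theta'\big(\Delta-\eta\,y(\pi)\big)\quad\text{for every }\pi. \tag{13}$$

**Lemma C.3 (Sweeps).** *Let $(W,U)$ be the output of any sweep of the epoch, computed with policy $p$ and uncertainty $\beta$.*

*(a) $W\ge\mathcal B_\beta U$.*

*(b) Run $\pi[p,W]$ from state $s$ at step $h$. Let $\chi=1-\prod_i(1-\beta(x_i))$, where the product is over the steps played before quitting. Then*
$$U_h(s)\le\mathbb E\Big[e^{3\eta}\chi-\theta'\sum_{i\ge h}c(x_i)\Big].$$

*Proof.* (a) By (7), it suffices to show that the cap is at least $\mathcal B_\beta U$. For $U\le1$, the quantity $\mathcal B_\beta U$ is at most $1$ and is nondecreasing in both $U$ and $\beta$. This settles the greedy sweep, whose cap is $1$.

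For the other sweeps, the caps give $\check U^j\le U^j\le\bar U$, and $\beta$ only decreases. So (a) for $\bar W$ implies $\bar W\ge\mathcal B_\beta U^j$, which gives (a) for $W^j$. This in turn implies $W^j\ge\mathcal B_\beta\check U^j$ for the updated $\beta$, which gives (a) for $\check W^j$.

(b) If $W(x)>0$, then $W(x)\le\hat{\mathcal B}U(x)$. Put $\Pi_i=\prod_{h\le i'<i}(1-\beta(x_{i'}))$. Unrolling the upper bound in (7) gives
$$U_h(s)\le\mathbb E\sum_{i\text{ before quitting}}\Big(1+\frac\eta H\Big)^{i-h}\Pi_i\,\big[(1+\eta)\beta(x_i)-\theta'c(x_i)\big].$$
The positive terms sum to at most $e^{2\eta}\chi$. For the negative terms, use $\Pi_i\ge1-\chi$ and $\sum_ic(x_i)\le H^2$, and note that no cost is paid after quitting. The right side is therefore at most
$$\mathbb E\Big[(e^{2\eta}+\theta'H^2)\chi-\theta'\sum_{i\ge h}c(x_i)\Big].$$
Finally, $e^{2\eta}+\theta'H^2\le e^{3\eta}$ by (5). ∎

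**Lemma C.4 (One epoch).** *Every policy played in the epoch has gap at most $\Delta/\eta$. If the epoch is completed, then (10) holds for $\ell+1$.*

*Proof.* By Lemma C.3(b) and (13),
$$0\le U_1^j(s_1)\le\theta'\big(\Delta-\eta\,y(\pi^j)\big).$$
This proves the first claim. The second takes three steps.

*Step 1: the scale $\bar U$ is small along every cheap policy.* Fix $\pi$ and $h$. Let $\pi'$ follow $\pi$ before step $h$, and then follow the policy associated with the greedy sweep. The cost of $\pi'$ before step $h$ is at most $c(\pi)$. So Lemma C.3(b) and (13) give
$$\mathbb E_\pi\bar U_h(s_h)\le e^{3\eta}u_\beta(\pi')-\theta'c(\pi')+\theta'c(\pi)\le\theta'\big(\Delta+c(\pi)\big). \tag{14}$$

*Step 2: little uncertainty remains after a batch.* Let $\beta_j$ and $\bar\nu_j$ denote the values after batch $j$. Since $\check W^j\le W^j$, the policy $\pi[p^j,\check W^j]$ can be coupled to agree with $\pi^j$ until it quits. Lemma C.3(b) and (6) therefore give
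$$\check U_1^j(s_1)\le2\sum_xd^{\pi^j}(x)\beta_j(x)\le\frac{8\lambda}{b_\ell}\sum_x\frac{\bar\nu_j(x)-\bar\nu_{j-1}(x)}{1+\bar\nu_j(x)} .$$
For each $x$, the last fraction sums over $j$ to at most $\ln(1+n)$. Hence the average $U^{\rm av}=J^{-1}\sum_j\check U^j$ satisfies
$$U_1^{\rm av}(s_1)\le\frac{8\lambda N\ln(1+n)}{Jb_\ell}\le2^{-\ell-1}\le\frac{\theta'\Delta}4 . \tag{15}$$

*Step 3: comparison with an arbitrary policy.* Consider exponential weights with $A$ experts, $J$ rounds, gains in $[0,1]$ and rate $\sqrt{8\ln A/J}$. Its regret is at most $\sqrt{J\ln A/2}$ on every gain sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

We apply this at each $(h,s)$, where the gains $\check W^j/\bar U_h(s)$ lie in $[0,1]$. By Lemma C.3(a) and monotonicity, $\check W^j\ge\mathcal B_{\beta_J}\check U^j$. Since $\mathcal B_{\beta_J}$ is affine, every action $a$ satisfies
$$U_h^{\rm av}(s)\ge\frac1J\sum_j\check W^j(h,s,a)-\frac\eta H\bar U_h(s)\ge\mathcal B_{\beta_J}U^{\rm av}(h,s,a)-\frac\eta H\bar U_h(s).$$
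Unroll this inequality along any $\pi$. The weights $\prod_{i<h}(1-\beta_J(x_i))$ are at most $1$, so (14) gives
$$U_1^{\rm av}(s_1)\ge u_{\beta_J}(\pi)-\theta'c(\pi)-\eta\,\theta'\big(\Delta+c(\pi)\big).$$
By Lemma C.2, $c(\pi)\le(1+\eta)\,\mathrm{gap}(\pi)+\eta\Delta$. With (15) and $\eta\le1/12$, we conclude that
$$u_{\beta_J}(\pi)\le\theta'\Big[(1+\eta)^2\,\mathrm{gap}(\pi)+\Big(\frac14+3\eta\Big)\Delta\Big]\le\theta_{\ell+1}\Big(\mathrm{gap}(\pi)+\frac\Delta2\Big).$$
This is (10) for $\ell+1$. ∎

By Lemma C.4, the regret in epoch $\ell$ is at most
$$2^{\ell+4}\lambda N\ln(1+n)\,\frac{\Delta_\ell}\eta+JH=\frac{32\lambda N\ln(1+n)}{\theta_1\eta}+JH=\tilde O(H^2N\lambda).$$
Summing over at most $\Lambda$ epochs proves (4), and with it Theorem 4.1. ∎

### C.2 Proof of Corollary 4.2

Assume $T\ge2$, and let $m=(S+1)HT^2$. Let $\mathcal N$ be the set of MDPs with binary rewards whose probabilities are all multiples of $1/m$. Then $\ln|\mathcal N|\le(S+1)SAH\ln(m+1)$.

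Apply Theorem 4.1(b) with $\delta=1/(T|\mathcal N|)$. Its memory is $\mathrm{poly}(S,A,H,\log T)$, and its regret bound is
$$R_0=\mathrm{poly}(S,A,H,\log T)\,(\sqrt T+1/\rho).$$
Since $\mathbb E_\omega\sum_{\mathcal M\in\mathcal N}\Pr_{\mathcal M}(R(T)>R_0\mid\omega)\le1/T$, some seed has failure probability at most $1/T$ on every member of $\mathcal N$. Fix that seed.

Every MDP with binary rewards is within TV distance $1/(HT^2)$ per step of a member of $\mathcal N$. The laws of the two full interactions are then within $1/T$, and all policy values are within $H/T^2$. So the expected regret is at most $R_0+O(H)$. The learner remains $\rho$-unlearnable because Definition 2.1 holds for every seed. ∎

### C.3 Proof of Theorem 4.3

One replacement changes the sums of a single batch, each by at most $2$. So every score in Algorithm 4 has sensitivity at most $2/\psi_0$. A batch of length $b$ begins only after $b-1$ episodes of its phase, so $b\le n$ and there are at most $\Lambda$ possible lengths.

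The algorithm therefore makes at most $D$ decisions and is a robust batched learner. It stores $H|\mathcal F|$ numbers for each of at most $P\Lambda$ batches. By Theorem 3.4, it remains to bound its regret with probability $1-\delta'$.

**The good event.** By Lemma 3.2, a selection falls more than $1$ below the best score with probability at most $|\mathcal F|e^{-\psi_0/(4\sigma)}=\delta'/(4D)$. Assume that this never happens.

Fix $g$, $h$ and $b$. If phase $p$ completes a batch $i$ of length $b$ using $f$, put $X_p=u_{i,h}(g)-b\,\mathcal E_h(f,g)$. Otherwise put $X_p=0$. Whether a batch will be completed is known when it starts.

Given the history at that time, $X_p$ is centered and sub-Gaussian with variance proxy $b$. Hence the conditional mean of $\exp(X_p^2/(4b))$ is at most $\sqrt2$, and
$$\Pr\Big(\sum_{p\le P}X_p^2>4bL\Big)\le2^{P/2}e^{-L}.$$
By a union bound, except with probability $\delta'/2$,
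$$\Big(\sum_pX_p^2\Big)^{1/2}\le2\sqrt{bL}\le\psi(b)\quad\text{for all }g,h,b. \tag{16}$$

**The selected function is optimistic and consistent.** We have $|\mathcal E_h(f,f^*)|\le2/T$ for all $f$. So the vector of batch means for $f^*$ has norm at most $2\le\psi_0$, and (16) gives $\mathrm{err}(f^*)\le1$ at all times.

A maximizer of $v_f$ over $\{f:\mathrm{err}(f)\le3\}$ has $q\le3$. Hence the selected $f$ has $q(f)\le4$. This means that $\mathrm{err}(f)\le4$, and that every $g$ with $v_g>v_f$ has $\mathrm{err}(g)\ge2$. In particular, $v_f\ge v_{f^*}\ge V^*-1/T$. Telescoping now gives
$$V^*-V^{\pi_f}\le\frac1T+H\sum_h\mathcal E_h(f,f). \tag{17}$$

Fix a length $b$ and put $\gamma_b=5\psi(b)/b\ge1/T$. Let $f^1,\dots,f^{P_b}$ be the functions used in batches of planned length $b$. These batches lie in different phases, so each was completed before the next of these functions was selected. From $\mathrm{err}(f^j)\le4$ and (16),
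$$\sum_{i<j}\mathcal E_h(f^i,f^j)^2\le\gamma_b^2\quad\text{for all }h,j. \tag{18}$$

**The default policy is never used.** Suppose a phase stops after a batch of length $b$. The score of *stop* was then at least $7$. By (16), some $h$ has $|\mathcal E_h(f,f)|\ge6\psi(b)/b>\gamma_b$. By (2) and (18), at most $d$ phases stop with any given pair $(h,b)$. So at most $dH\Lambda<P$ phases end.

**Summing the errors.** If a phase continues after a batch of length $b$, the score of *stop* was at most $9$. Then $|\mathcal E_h(f,f)|\le10\psi(b)/b\le4\gamma_{2b}$ for all $h$. Also $|\mathcal E_h|\le1\le\gamma_1$. Thus every batch of planned length $b$ has $|\mathcal E_h(f^j,f^j)|\le4\gamma_b$.

We now use the counting argument of Russo and Van Roy (2013). Fix $h$ and $\varepsilon\in[1/T,4\gamma_b]$, and take $\lfloor\gamma_b^2/\varepsilon^2\rfloor+1$ empty buckets. Process in order the indices $j$ with $|\mathcal E_h(f^j,f^j)|>\varepsilon$. Place each in a bucket whose current members $i$ satisfy $\sum_i\mathcal E_h(f^i,f^j)^2\le\varepsilon^2$.

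Such a bucket exists by (18), and each bucket receives at most $d$ indices by (2). So there are at most $17d\gamma_b^2/\varepsilon^2$ such indices. Integrating over $\varepsilon$,
$$\sum_j|\mathcal E_h(f^j,f^j)|\le\frac{P_b}T+\int_0^\infty\min\Big\{P_b,\frac{17d\gamma_b^2}{\varepsilon^2}\Big\}\,\mathrm d\varepsilon\le\frac{P_b}T+9\gamma_b\sqrt{dP_b}.$$

We have $\sum_bbP_b\le2n$ and $P_b\le P$. By (17), the regret is therefore at most
$$1+2H^2+45H^2\sqrt d\sum_b\psi(b)\sqrt{P_b}=O\Big(H^2\Lambda\sqrt d\,\big(\sqrt{nL}+\psi_0\sqrt P\big)\Big).$$
Substituting $P=\tilde O(dH)$ and $\psi_0=\tilde O(dH\ln(2|\mathcal F|)/\rho)$ completes the proof. ∎

## D Lower Bounds

**Proof of Theorem 4.4.** We use a deterministic version of the waiting-tree MDPs of Domingues et al. (2021). Let $m=\lfloor\log_2(S-3)\rfloor-1$. The states are an initial waiting state, a complete binary tree with $2^m$ leaves, and three absorbing states. This uses $2^{m+1}+3\le S$ states.

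The agent chooses when to leave the waiting state for the root, and is forced to leave at step $\lfloor H/4\rfloor$. Its actions then steer it to a leaf, where one more action leads to an absorbing state. This last action is taken by step $\lfloor H/2\rfloor$. The three absorbing states pay $0$, $1/2$ and $1$ in each of the last $\lceil H/2\rceil$ steps. All other rewards are zero.

Call a triple (step, leaf, action) a *door*. Every episode passes through exactly one of $N'=\lfloor H/4\rfloor2^mA=\Omega(SAH)$ doors, and $N'\ge4$.

In $\mathcal M_0$, door $0$ leads to the state paying $1/2$, and every other door leads to the state paying $0$. For $i\ne0$, the MDP $\mathcal M_i$ is the same except that door $i$ leads to the state paying $1$. In each of these MDPs, every suboptimal door costs at least $H/4$.

Generate user sequences $Z^{(i)}$ for all $\mathcal M_i$ from the same action coins. Under a given policy, user $t$ passes through the same door in every MDP. Her trajectories in $\mathcal M_0$ and $\mathcal M_i$ agree unless that door is $i$.

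Fix the seed and the coins. Let $I_i$ be the set of episodes that use door $i$ in the run on $Z^{(0)}$. Form a hybrid sequence from $Z^{(i)}$ by replacing the users in $I_i$ with those of $Z^{(0)}$. By induction on $t$, the learner observes the same trajectories on the hybrid as on $Z^{(0)}$, and so it plays the same policies.

The hybrid differs from $Z^{(i)}$ in at most $|I_i|$ users. Condition 3 of Definition 2.1 holds for every seed and every sequence, so it applies even though $I_i$ depends on the run. Hence the runs on $Z^{(0)}$ and $Z^{(i)}$ differ in at most $\rho T|I_i|$ policies. It follows that the run on $Z^{(i)}$ uses door $i$ at most $(1+\rho T)|I_i|$ times.

There are two cases.

- Suppose some $i\ne0$ has $\mathbb E|I_i|\le\frac14\min\{T,1/\rho\}$. Then the optimal door of $\mathcal M_i$ is used at most $T/2$ times in expectation, and the expected regret on $\mathcal M_i$ is at least $HT/8$.
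- Otherwise, the expected regret on $\mathcal M_0$ is at least $\frac H{16}(N'-1)\min\{T,1/\rho\}$.

In both cases some MDP has expected regret $\Omega(\min\{HT,H^2SA/\rho\})$. ∎
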